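# Zone Tariffs Asymptotically Match Distance Tariffs in Planar Public Transport Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting zones is meant to be a simple substitute for measuring distance. In this paper, we prove that in planar networks this substitute can be made asymptotically lossless. For every ε ∈ (0, 1/2] and every unit length Δ, we assign to each edge of a planar network a random integer number of zone borders with two properties. Every path between stations at distance l contains at least l/Δ − β borders, and an edge of length l receives at most (1+ε)l/Δ borders in expectation. The constant β = O(ε⁻⁴ log(1/ε)) does not depend on the network.

We apply this rounding theorem to the revenue-passenger model of Schiewe, Schöbel and Urban. Suppose that the network is planar, that passengers use shortest paths, and that every trip is at least poly(1/δ) times as long as the longest edge. Then every point of the Pareto front of affine network distance tariffs is attained, up to a factor 1−δ in both objectives, by a zone tariff with connected zones. These tariffs can be computed in expected polynomial time. Without planarity, all zone tariffs can fall short of a distance tariff by an arbitrarily large factor in revenue.

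**2012 ACM Subject Classification** Applied computing → Transportation; Theory of computation → Graph algorithms analysis

**Keywords and phrases** Public transport, fare structure design, zone tariff, bi-objective, planar metric, rounding

## 1 Introduction

An operator who wants long journeys to cost more than short ones usually chooses between two fare strategies. A distance tariff charges by the kilometer. A zone tariff divides the stations into zones and charges by the number of zones on the journey, so that the fare can be read off a map and a short price list. The number of zones is, however, only a proxy for the distance. Where it is too small, the operator gives away revenue. Where it is too large, the fare may exceed the willingness to pay, and passengers are lost.

Schiewe, Schöbel and Urban [20] capture both effects in a bi-objective model. They compute its Pareto front for flat and distance tariffs and leave algorithms for zone tariffs to future work. In this paper, we ask how much of the Pareto front of distance tariffs an operator has to give up by using zones. Since one zone partition has to measure journeys in all directions at once, one might expect a constant fraction to be lost however long the journeys are. We show that for long shortest paths in planar networks the loss tends to zero, at a rate that is independent of the size of the network.

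**Related Literature.** Hamacher and Schöbel [12] study the design of zones whose fares are close to reference prices, such as those of a distance tariff; see also [2, 21]. Otto and Boysen [18] maximize the revenue. These papers give hardness results, integer programs, heuristics and solvable special cases. For trees with n nodes and a given price function, Hoefer et al. [13] approximate the best revenue within O(log n/log log n). We are not aware of a general guarantee that compares the Pareto fronts of zone and distance tariffs.

The closest results concern planar metrics. The random partitions of Klein, Plotkin and Rao [15] and the shortcut partitions of Chang et al. [8] relate distances to numbers of clusters, but only up to a constant factor. For a related emulator problem, Chang, Conroy, Tan and Zheng [9] obtain the factor 1+ε for all pairs, with an additive error that grows with the number of nodes. Small additive errors have been studied for graphs that approximate the Euclidean plane [5, 6, 19], where Benjamini [4] gives a logarithmic obstruction for planar graphs with unit edges.

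**Contribution.** First, we show that the edge lengths of every planar network can be rounded to integers with expected stretch 1+ε such that no distance decreases by more than a constant depending only on ε (Theorem 12). Thus the constant factor lost in [15] can be replaced by 1+ε for long distances. The result extends to networks with a bounded number of crossings (Corollary 13).

Second, we derive zone tariffs with connected zones that approximate the Pareto front of network distance tariffs. This holds in planar networks in which the trips are shortest paths and long compared with the edges (Theorem 17 and Corollary 18). Third, we show that neither planarity nor the condition on the lengths can simply be dropped (Section 6).

The proof uses the partitions of [15], the Okamura–Seymour theorem [17], and the idea of quasi-uniform sampling [22, 7, 3]. The main new step is the treatment of clusters that cut off other parts of the network.

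## 2 Problem Formulation

A *public transport network (PTN)* is a connected simple graph $G=(V,E)$ with edge lengths $l_e>0$. We write $l_{\max}$ for the largest edge length and $\operatorname{dist}$ for the shortest-path distance in $G$. The *diameter* of a node set is measured with $\operatorname{dist}$. For a vector $x$ and a set or path $S$, let $x(S)$ be the sum of the corresponding entries. Further, $[n]:=\{1,\dots,n\}$ and $a^+:=\max\{a,0\}$. Running times are expected times for rational input.

We use the demand model of [20]. Each origin-destination (OD) pair $d\in D$ travels along a fixed path $W_d$ of length $l_d:=l(W_d)$. Its demand is split into groups $g$ of $t_d^g$ people with willingness to pay $w_d^g$.

▶ **Definition 1** (Revenue-passenger model, [20]). *For fares $\pi=(\pi_d)_{d\in D}$, the two objectives to be maximized are*
$$\mathsf{pass}(\pi):=\sum_{d\in D}\ \sum_{g:\,\pi_d\le w_d^g}t_d^g,\qquad \mathsf{rev}(\pi):=\sum_{d\in D}\ \sum_{g:\,\pi_d\le w_d^g}t_d^g\,\pi_d .$$
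*The groups in these sums are* attracted. *The* Pareto front *of a fare strategy is the set of its non-dominated objective vectors.*

▶ **Definition 2** (Distance tariff, [20]). *An (affine network)* distance tariff *has fares $\pi_d=f+p\,l_d$ with $f,p\ge0$.*

▶ **Definition 3** (Zone tariff, [21]). *Let $V$ be partitioned into zones. With* single counting, *$\sigma(W)$ is the number of zones that the path $W$ meets. With* multiple counting, *$\sigma(W)$ is one plus the number of edges of $W$ that join different zones. A* zone tariff *with price function $P\colon\mathbb N_{\ge1}\to\mathbb R_{\ge0}$ has fares $\pi_d=P(\sigma(W_d))$.*

We need two classical results.

▶ **Theorem 4** ([15], see also [1]). *For every $q$ there is a constant $\kappa_q\ge1$ with the following property. Given a PTN without a $K_q$ minor and $R>0$, one can sample in polynomial time a partition of $V$ into* clusters *of diameter at most $R$ such that each edge $e$ joins different clusters with probability at most $\kappa_q l_e/R$.*

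Splitting clusters into their components does not change which edges join different clusters. Hence we always take the clusters to be connected. For planar networks we put $\kappa:=\kappa_5$.

The second result is the dual form of the Okamura–Seymour theorem. A set *separates* two elements if it contains exactly one of them.

▶ **Theorem 5** ([17, 14]). *Let a connected plane multigraph with positive edge lengths be given, and let $C$ be a cycle bounding a face. Then there are node sets $U_1,\dots,U_n$ with weights $\lambda_i>0$ such that*

- *the sets separating the ends of an edge have total weight at most its length, and*
- *the sets separating two nodes of $C$ have total weight at least their distance.*

## 3 Zone Borders in a Single Region

We first place borders for journeys that pass through one region of the network. Theorem 5 provides fractional borders, which correspond to intervals on the boundary of the region. Rounding them independently would cause an error that grows with the number of boundary nodes. To avoid this, we round bit by bit as in [16] and repair failures by the forcing rule of quasi-uniform sampling [22, 7, 3].

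▶ **Lemma 6.** *For every $\varepsilon\in(0,1/2]$ there is a positive integer $\alpha=O(\varepsilon^{-1}\log(1/\varepsilon))$ with the following property. Let $I_1,\dots,I_n\subseteq[m]$ be non-empty intervals with weights $\lambda_i>0$, and let $S_{jk}:=\{i: I_i\text{ separates }j\text{ and }k\}$. One can sample in polynomial time a vector $z\in\mathbb N_0^n$ such that*

- *(a) in every outcome, $z(S_{jk})\ge(1-\varepsilon)\lambda(S_{jk})-\alpha$ for all $j,k\in[m]$,*
- *(b) $\mathbb E[z_i]\le(1+\varepsilon)\lambda_i$ for all $i$,*
- *(c) $\mathbb E[(z(S)-1)^+]\le\varepsilon\lambda(S)+\lambda(S)^2$ for all $S\subseteq[n]$.*

**Proof.** For $j<k$, the set $S_{jk}$ is the disjoint union of the two *ranges*
$$\{i:\min I_i\le j\le\max I_i<k\}\quad\text{and}\quad\{i:j<\min I_i\le k\le\max I_i\}.$$
Choose $N\ge1$ with $2^{-N}\le\frac\varepsilon4\min_i\lambda_i$, and round each $\lambda_i$ up to a multiple $\tilde\lambda_i$ of $2^{-N}$. Starting with $x:=\tilde\lambda$, we perform rounds $\nu=N,\dots,1$. Round $\nu$ turns multiples of $2^{-\nu}$ into multiples of $2^{1-\nu}$, and $z$ is the final vector. Put
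$$\gamma_\nu:=\frac{\varepsilon}{16\nu^2},\qquad\tau_\nu:=\frac2{\gamma_\nu}\ln\frac1{\gamma_\nu},\qquad\text{so that }\ \sum_{\nu\ge1}2\gamma_\nu\le\frac\varepsilon4 .$$

*One round.* We drop the index of $\gamma_\nu$ and $\tau_\nu$. Let $X$ be the set of those $i$ for which $x_i$ is an odd multiple of $2^{-\nu}$. Order $X$ by increasing $\min I_i$. For $i\in X$, take $i$ and its predecessors in this order and sort them by the right ends of their intervals. A *window* of $i$ is a set of consecutive elements of this sorted list that contains $i$. Ties are broken in a fixed way. The mirrored construction gives a second family of windows. In total, $i$ has at most $2s$ windows of size $s$.

Toss a fair coin for every $i\in[n]$. Call a set $S$ *deficient* if it has fewer than $(\frac12-\gamma)|S|-\tau$ heads. An element of $X$ is *forced* if one of its windows is deficient. For $i\in X$, we increase $x_i$ by $2^{-\nu}$ if $i$ shows heads or is forced, and otherwise we decrease it by $2^{-\nu}$.

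By Hoeffding's inequality, a set of size $s$ is deficient with probability at most $\exp(-2(\gamma s+\tau)^2/s)\le\gamma^8e^{-2\gamma^2s}$. Since $\sum_{s\ge1}se^{-as}\le a^{-2}$ for $a>0$, an element is forced with probability at most $2\gamma^8/(2\gamma^2)^2\le\gamma$. As $x_i\ge2^{-\nu}$ on $X$, the expected value of each $x_i$ grows by a factor of at most $1+2\gamma$.

Now let $S$ be a range of the first type, and let $i_1,\dots,i_s$ be the elements of $S\cap X$ in the order of $X$. Every prefix $\{i_1,\dots,i_a\}$ is a window of $i_a$, because it consists of all elements up to $i_a$ whose right end lies in $[j,k)$. Take the longest prefix that is not deficient, which may be empty. All later elements are forced. Therefore at least $(\frac12-\gamma)s-\tau$ elements of $S\cap X$ are increased, and $x(S)$ drops by at most
$$2^{-\nu}(2\gamma s+2\tau)\le2\gamma\,x(S)+2^{1-\nu}\tau .$$
The same holds for ranges of the second type.

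*All rounds.* Every range $S$ satisfies $z(S)\ge(1-\varepsilon)\lambda(S)-\sum_\nu2^{1-\nu}\tau_\nu$. This gives (a) with $\alpha:=\lceil4\sum_{\nu\ge1}2^{-\nu}\tau_\nu\rceil$. Further, $\mathbb E[z_i]\le e^{\varepsilon/4}(1+\varepsilon/4)\lambda_i\le(1+\varepsilon)\lambda_i$, which is (b).

For (c), let $z'$ be the result of the same process with the same coins but without forcing. Rounding up and rounding down are monotone maps, so $z\ge z'$. The $z_i'$ are independent, have mean $\tilde\lambda_i$ and lie in $\{\lfloor\tilde\lambda_i\rfloor,\lceil\tilde\lambda_i\rceil\}$. Hence the variance of $z'(S)$ is at most its mean, and
$$\mathbb E[(z'(S)-1)^+]\le\tfrac12\mathbb E[z'(S)(z'(S)-1)]\le\tfrac12\tilde\lambda(S)^2\le\lambda(S)^2 .$$
Adding $\mathbb E[z(S)-z'(S)]\le\varepsilon\lambda(S)$ proves (c). ◀

▶ **Lemma 7.** *Let $G$ be a planar PTN, and let $\varepsilon,\alpha$ be as in Lemma 6. Let $X,O\subseteq V$ be disjoint with $G[O]$ connected. Call a node of $X$ a* gate *if it has a neighbor in $O$. One can sample in polynomial time numbers $b_e\in\mathbb N_0$ for the edges of $G[X]$ such that*
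$$\mathbb E[b_e]\le(1+\varepsilon)l_e,\qquad\mathbb E[(b_e-1)^+]\le\varepsilon l_e+l_e^2,$$
*and, in every outcome, $b(W)\ge(1-\varepsilon)\operatorname{dist}(u,v)-\alpha$ for every path $W$ in $G[X]$ between gates $u,v$.*

**Proof.** With at most one gate, take $b=0$. Otherwise consider $G[X\cup O]$, contract $O$ to a node $o$, and keep one edge from $o$ to each gate. Let $s_1,\dots,s_m$ be the gates in their cyclic order around $o$ in a plane drawing. Join cyclically consecutive gates by new edges of length $\operatorname{dist}(s_j,s_{j+1})$, drawn alongside $s_j,o,s_{j+1}$. Then delete $o$. The new edges form a cycle $C$ that bounds a face. Distances in the resulting multigraph are at least those in $G$.

Apply Theorem 5 to the component of $C$. Every cut is a disjoint union of minimal cuts, and two nodes separated by it are separated by one of these. So we may assume that all cuts are minimal. A minimal cut is a cycle of the dual graph and thus contains zero or two edges of $C$. We discard the cuts of the first kind and take complements so that $s_1\notin U_i$. Then each $I_i:=\{j:s_j\in U_i\}$ is an interval.

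Such sets can be found by linear programming. For each interval $I\subseteq\{2,\dots,m\}$, use a variable $y_I$ and a node function $\psi_I$ with values in $[0,y_I]$ that equals $y_I$ on the gates indexed by $I$ and $0$ on the other gates. Require $\sum_I|\psi_I(u)-\psi_I(v)|\le l_e$ for every edge $e=\{u,v\}$. Require also that the $y_I$ of the intervals separating $j$ and $k$ sum to at least $\operatorname{dist}(s_j,s_k)$. We have just seen that this program is feasible. The superlevel sets of the $\psi_I$, weighted by the gaps between consecutive values, serve as the $U_i$.

Now apply Lemma 6, and let $b_e$ be the sum of the $z_i$ for which $U_i$ separates the ends of $e$. The bounds on the expectations follow from (b) and (c). A path between two gates crosses every cut that separates them, so the last claim follows from (a). ◀

## 4 Zone Borders in Planar Networks

It is natural to apply Lemma 7 to every cluster of Theorem 4 and to compensate for the loss $\alpha$ by additional borders between clusters. This fails if the removal of a cluster disconnects the network, because the nodes where paths enter and leave the cluster need not lie on one face. A path may pass through such clusters all along its way.

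We therefore distinguish two situations. Shortly behind a separating cluster, it suffices to measure the distance from a fixed root. Far behind the last separating cluster, we use Lemma 7. Changing from one method to the other causes a loss, but a long distance lies between any two such losses.

Throughout this section, $G$ is planar unless stated otherwise. For the construction we fix $\varepsilon\in(0,1/20]$ and put
$$R:=\lceil\kappa(\alpha+1)/\varepsilon\rceil,\qquad H:=R+3R/\varepsilon,\qquad L:=H/\varepsilon .$$
Then $\alpha+1\le R\le H\le L=O(\varepsilon^{-4}\log(1/\varepsilon))$.

**The Tree of Clusters.** Fix a root $r\in V$ and a partition into connected clusters of diameter at most $R$. The *height* of a node is $h(v):=\operatorname{dist}(r,v)$, and that of a cluster is $h(A):=\min_{v\in A}h(v)$. Let $O(A)$ be the node set of the component of $G-A$ that contains $r$, with $O(A):=\emptyset$ if $r\in A$. Put
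$$\bar A:=V\setminus O(A),\qquad B(A):=\bar A\setminus A .$$
So $B(A)$ is the part of the network behind $A$. It is a union of clusters, and no edge joins it to $O(A)$.

Let $A\ne A'$ be clusters. If $A'\subseteq B(A)$, then the connected set $O(A)\cup A$ contains $r$ and avoids $A'$. It therefore lies in $O(A')$, which means $\bar A'\subseteq B(A)$. If $A'\subseteq O(A)$ and $A\subseteq O(A')$, then the connected set $\bar A$ avoids $A'$ and meets $O(A')$, so $\bar A\cap\bar A'=\emptyset$. Hence the sets $\bar A$ are nested or disjoint. They arrange the clusters in a rooted tree in which $B(A)$ is the disjoint union of the sets $\bar A'$ over the children $A'$ of $A$.

A shortest path from $r$ to a node $u\in\bar A$ meets $A$. Consequently,
$$h(u)\ge h(A)\quad\text{and}\quad\operatorname{dist}(u,v)\le h(u)-h(A)+R\qquad\text{for all }u\in\bar A,\ v\in A.\tag{1}$$

▶ **Definition 8** (Remote cluster, patch, lid). *A cluster $A$ is* remote *if it has a parent $A'$ and $h(A)>h(A')+L$. Let $\theta\in[R,H]$. For a remote cluster $A$, put $\theta_A:=h(A)+\theta$. Its* patch *is*
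$$X(A):=\{v\in\bar A:h(v)\le\theta_A\}\supseteq A.$$
*An edge with exactly one end in some patch is a* boundary edge. *An edge between $X(A)$ and $B(A)\setminus X(A)$ is a* lid *of $A$.*

We will use the following observations.

- Patches are pairwise disjoint. Indeed, if a remote cluster $A'$ is a proper descendant of $A$, then all nodes of $\bar A'$ have height above $h(A)+L\ge\theta_A$.
- The lower end of a lid of $A$ lies in $X(A)$. So an edge is a lid of at most one cluster.
- An edge that leaves $X(A)$ and is not a lid of $A$ joins $A$ to $O(A)$.
- The gates of $X(A)$ with respect to $O(A)$ lie in $A$.

**Algorithm 1** Placing zone borders in a planar PTN.

**Input:** Planar PTN, $\varepsilon\in(0,1/20]$
**Output:** Number of borders $b_e\in\mathbb N_0$ for every edge $e$

1. Fix a root $r$ and sample clusters of diameter at most $R$ by Theorem 4.
2. Choose $\theta\in[R,H]$ and $\xi\in[0,1)$ uniformly and independently.
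3. For every remote cluster $A$, define $b$ inside $X(A)$ by Lemma 7 with $O=O(A)$.
4. For every edge $e=\{u,v\}$ with no end in a patch, set $b_e\leftarrow\big|\lfloor h(u)+\xi\rfloor-\lfloor h(v)+\xi\rfloor\big|$.
5. For every boundary edge $e$, set $b_e\leftarrow\lceil l_e\rceil+\alpha$, and add $2R$ if $e$ is a lid.
6. **return** $b$

Only polynomially many intervals of values of $\theta$ and $\xi$ have to be distinguished, so the algorithm runs in polynomial time. We first bound the expected number of borders.

▶ **Lemma 9.** *Every edge satisfies $\mathbb E[b_e]\le(1+3\varepsilon)l_e$ and $\mathbb E[(b_e-1)^+]\le3\varepsilon l_e+l_e^2$.*

**Proof.** Let $e=\{u,v\}$ with $h(u)\le h(v)$. A boundary edge that is not a lid joins different clusters. This has probability at most $\kappa l_e/R\le\varepsilon l_e/(\alpha+1)$, and in this case $b_e\le l_e+\alpha+1$.

Now fix the clusters. If $e$ is a lid of $A$, then $v\in B(A)$ and $h(u)\le\theta_A<h(v)$. The remote clusters with $v\in B(A)$ form a chain in the tree, so their heights differ by more than $L$. The intervals $[h(A)+R,h(A)+H]$, in which the $\theta_A$ are uniformly distributed, are therefore disjoint. Hence $e$ is a lid with probability at most $l_e/(H-R)=\varepsilon l_e/(3R)$, and in this case $b_e\le l_e+3R$.

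Given the clusters and $\theta$, an edge treated in line 3 or 4 has expectation at most $(1+\varepsilon)l_e$. This proves the first bound, which implies the second if $l_e\ge1$. Let $l_e<1$. Then line 4 gives $b_e\le1$. Line 3 contributes at most $\varepsilon l_e+l_e^2$ to $\mathbb E[(b_e-1)^+]$, and each of the two kinds of boundary edges contributes at most $\varepsilon l_e$. ◀

The next two lemmas hold for every outcome of the algorithm. The first one treats paths that lead out of the part behind a cluster.

▶ **Lemma 10.** *Let $A$ be a cluster, and let $W$ be a path from $u\in\bar A$ to $v\in A$. Then $b(W)\ge(1-\varepsilon)^2\operatorname{dist}(u,v)-6H$.*

**Proof.** We flatten the height function on the patches. For a remote cluster $A'$ let
$$c_{A'}(x):=\begin{cases}\min\{h(x),\theta_{A'}\}-h(A')&\text{if }x\in B(A'),\\0&\text{otherwise,}\end{cases}\qquad\varphi:=h-\sum_{A'\text{ remote}}c_{A'} .$$
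Then $0\le c_{A'}\le H$. Moreover, $c_{A'}$ has the same value at both ends of an edge unless the edge lies inside $X(A')$ or is a lid of $A'$. On $X(A')$, the function $h-c_{A'}$ takes values in $[h(A'),h(A')+R]$. At the upper end of a lid $e$ of $A'$, it lies in $[h(A'),h(A')+l_e]$.

*Step 1: the borders measure $\varphi$.* Define the *deficit* of a subpath $Q$ with ends $x,y$ as $(1-\varepsilon)|\varphi(x)-\varphi(y)|-b(Q)$. Deleting the boundary edges splits $W$ into pieces, possibly single nodes. We have the following bounds.

- Along a piece outside the patches, $\varphi$ changes as $h$ does. By line 4, its deficit is at most $1\le\alpha$.
- Between the ends of a piece in a patch that starts and ends at gates, $\varphi$ also changes as $h$ does. By Lemma 7, its deficit is at most $\alpha$.
- Any other piece in a patch has deficit at most $R$. Unless it is the first or the last piece, it is preceded or followed by a lid whose lower end it contains.
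- A boundary edge that is not a lid has deficit at most $-\alpha$.
- Along a lid $e$, the function $\varphi$ changes by at most $l_e+R$. Its deficit is at most $-\alpha-R$.

Charge inner pieces of the first two kinds to the next boundary edge, and inner pieces of the third kind to their lid. Only the first and the last piece remain. Thus
$$b(W)\ge(1-\varepsilon)|\varphi(u)-\varphi(v)|-2R.\tag{2}$$

*Step 2: flattening loses little.* Put $s:=h(u)-h(A)$. The difference $c_{A'}(u)-c_{A'}(v)$ can be positive only if $u\in B(A')$. If in addition $h(A')\le h(A)-H$, then $A'$ is a proper ancestor of $A$. In this case $u,v\in B(A')$ both have height at least $\theta_{A'}$, and the difference is zero.

The remaining remote clusters with $u\in B(A')$ form a chain. Their heights lie in $(h(A)-H,h(u)]$ and differ by more than $L$, so there are at most $1+(s+H)/L$ of them. Together they contribute at most $H+\varepsilon(s+H)\le\varepsilon s+2H$. With $h(v)\le h(A)+R$ and (1), we obtain
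$$\varphi(u)-\varphi(v)\ge(1-\varepsilon)s-R-2H\ge(1-\varepsilon)\operatorname{dist}(u,v)-2R-2H .$$
The claim follows from (2) and $R\le H$. ◀

▶ **Lemma 11.** *Every path $W$ with ends $u,v$ satisfies $b(W)\ge(1-\varepsilon)^2\operatorname{dist}(u,v)-18L$.*

**Proof.** Let $A$ be the cluster for which $\bar A$ is minimal among the sets $\bar A$ that contain $W$. Let $A_1,\dots,A_k$ be its children. The sets $A,\bar A_1,\dots,\bar A_k$ partition $\bar A$. A *stay* is a maximal subpath of $W$ within one of these sets. If there is only one stay, it lies in $A$ by the choice of $A$. Then $\operatorname{dist}(u,v)\le R$, and we are done.

So assume that there are at least two stays. An edge can enter or leave $\bar A_i$ only at a node of $A_i$. Hence Lemma 10 applies to the first stay and to the reversed last stay. Let $W'$ be the subpath from the end of the first stay to the start of the last stay.

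Call a stay *remote* if it lies in $\bar A_i$ for a remote child $A_i$. Let $Q$ be a remote stay other than the first and the last one. Its ends $x,y$ are gates of $X(A_i)$, and
$$b(Q)\ge(1-\varepsilon)\operatorname{dist}(x,y)-\alpha.\tag{3}$$
Indeed, if $Q$ remains in $X(A_i)$, this is Lemma 7. Otherwise $Q$ uses a lid, so $b(Q)\ge R\ge\operatorname{dist}(x,y)$. Further, every edge $e$ that enters or leaves a remote stay is a boundary edge and has $b_e\ge l_e+\alpha$.

Let $Z$ be the union of $A$ and its children that are not remote. Remote stays avoid $Z$, whereas all other stays are entered and left at nodes of $Z$. The nodes of $Z$ have height at most $h(A)+L+R$. By (1), the diameter of $Z$ is at most $2L+4R$.

If $W'$ meets $Z$, discard its part between its first and its last node in $Z$. What remains of $W'$ consists of remote stays satisfying (3) and of edges that enter or leave remote stays. Each of these stays is followed by a remaining edge, which pays for the loss $\alpha$ in (3). The triangle inequality now yields
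$$b(W)\ge(1-\varepsilon)^2\operatorname{dist}(u,v)-12H-(2L+4R),$$
and the claim follows from $R\le H\le L$. ◀

▶ **Theorem 12** (Rounding theorem). *For every $\varepsilon\in(0,1/2]$ there is a positive integer $\beta=\beta(\varepsilon)=O(\varepsilon^{-4}\log(1/\varepsilon))$ with the following property. Given a planar PTN and $\Delta>0$, one can sample in polynomial time a vector $b\in\mathbb N_0^E$ such that*

- *(i) in every outcome, $\Delta\,b(W)\ge\operatorname{dist}(u,v)-\beta\Delta$ for all $u,v\in V$ and all paths $W$ from $u$ to $v$,*
- *(ii) $\mathbb E[\Delta\,b_e]\le(1+\varepsilon)l_e$ for all $e\in E$,*
- *(iii) $\mathbb E[\Delta\,(b_e-1)^+]\le(\varepsilon+2l_e/\Delta)\,l_e$ for all $e\in E$.*

**Proof.** Run Algorithm 1 with $\varepsilon':=\varepsilon/10$ and the lengths $l_e/(\Delta(1-\varepsilon')^2)$. Lemma 11 gives (i) with $\beta:=\lceil18L\rceil$. Since $(1-\varepsilon')^{-2}\le1+3\varepsilon'$ and $(1+3\varepsilon')^2\le1+\varepsilon\le2$, Lemma 9 gives (ii) and (iii). ◀

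Lines may cross on bridges or in tunnels without a common station. A bounded number of such crossings only changes the constant.

▶ **Corollary 13.** *Let $k$ be fixed. With $\beta=O(\varepsilon^{-5}\log(1/\varepsilon))$, where the implied constant depends on $k$, Theorem 12 holds for all PTNs that do not contain $k+1$ node-disjoint non-planar subgraphs. This includes PTNs that can be drawn with at most $k$ crossings or made planar by deleting $k$ nodes.*

**Proof.** We may assume $\Delta=1$. Let $\beta_0$ be the planar constant for $\varepsilon/2$. The PTN has no $K_{5k+5}$ minor, so we can apply Theorem 4 with $R':=2\kappa_{5k+5}(\beta_0+1)/\varepsilon$. Inside each planar cluster, use Theorem 12 with $\varepsilon/2$. Inside the at most $k$ non-planar clusters, set $b_e:=0$. Between clusters, set $b_e:=\lceil l_e\rceil+\beta_0$.

An edge joins different clusters with probability at most $\varepsilon l_e/(2\beta_0+2)$. This gives (ii), and also (iii) for $l_e\le1$. For $l_e>1$, property (iii) follows from (ii).

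For (i), follow the path $W$. On reaching a non-planar cluster, jump to the last node of $W$ in that cluster. There are at most $k$ jumps, each over a distance of at most $R'$. Each remaining visit to a planar cluster loses at most $\beta_0$, which the next edge pays for unless $W$ ends there. Hence $b(W)\ge\operatorname{dist}(u,v)-kR'-\beta_0$. ◀

▶ **Remark 14.** Theorem 12 also bounds an integrality gap. Let a planar graph with non-negative edge costs and node pairs $(u_i,v_i)$ be given. We ask for a cheapest $b\in\mathbb N_0^E$ with $b(W)\ge k_i$ for all paths $W$ from $u_i$ to $v_i$. For $k_i=1$, this is the multicut problem. If all $k_i\ge\beta/\varepsilon$, the optimum is at most $(1+\varepsilon)^2$ times that of the linear relaxation. To see this, use a positive fractional solution as lengths, take $\Delta=1/(1+\varepsilon)$, and pass to the infimum.

## 5 Zone Tariffs

We now turn the borders into zones. In a partition of the stations, an edge carries at most one border. Property (iii) shows that this restriction costs little if the edges are short.

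▶ **Lemma 15.** *Let $G$ be a planar PTN, $\varepsilon\in(0,1/2]$ and $\Delta\ge l_{\max}/\varepsilon$. One can sample in polynomial time a partition into connected zones of diameter at most $\beta\Delta$ such that, for single and for multiple counting, every shortest path $W$ satisfies*
$$\mathbb E\,\big|\Delta(\sigma(W)-1)-l(W)\big|\le4\varepsilon\,l(W)+2\beta\Delta .$$

**Proof.** Sample $b$ by Theorem 12, and let the zones be the components of $(V,\{e:b_e=0\})$. The bound on the diameter follows from (i). Put
$$Y:=\Delta\,b(W)-l(W)+\beta\Delta,\qquad Y':=\Delta\sum_{e\in W}(b_e-1)^+ .$$
Since $W$ is a shortest path, (i) gives $Y\ge0$. By (ii) and (iii), we have $\mathbb E[Y]\le\varepsilon l(W)+\beta\Delta$ and $\mathbb E[Y']\le3\varepsilon l(W)$.

Edges between zones have $b_e\ge1$. Thus $\sigma(W)-1\le b(W)$, and $\Delta(\sigma(W)-1)-l(W)\le Y$.

Conversely, $W$ meets at most $\sigma(W)$ zones. So its ends are joined by a path that uses at most $\sigma(W)-1$ edges of $W$ between zones and otherwise only edges with $b_e=0$. Applying (i) to this path gives $\Delta(\sigma(W)-1)+Y'\ge l(W)-\beta\Delta$.

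The absolute error is therefore at most $Y+Y'+\beta\Delta$, and we take expectations. ◀

The partition depends on the demand only through the choice of $\Delta$. We first draw a conclusion for the deviation from reference prices studied in [12, 21].

▶ **Corollary 16.** *Let the PTN be planar, let all $W_d$ be shortest paths, and let $\varepsilon\in(0,1/2]$. Let $\pi$ be a distance tariff, and let $t_d>0$ be passenger numbers whose mean trip length $\bar l$ is at least $\beta\varepsilon^{-2}l_{\max}$. For either way of counting, there is a zone tariff $\pi'$ with connected zones and an affine price function such that*
$$\sum_{d\in D}t_d\,|\pi'_d-\pi_d|\le6\varepsilon\sum_{d\in D}t_d\,\pi_d .$$

**Proof.** Apply Lemma 15 with $\Delta:=\varepsilon\bar l/\beta$, and let $P(k):=f+p\Delta(k-1)$. The expected left-hand side is at most $6\varepsilon p\,\bar l\sum_dt_d$. ◀

In the revenue-passenger model, even a small overcharge may lose a whole demand group. We guard against this by a discount.

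▶ **Theorem 17.** *For every $\delta\in(0,1/2]$ there is a number $\rho(\delta)=O(\delta^{-12}\log(1/\delta))$ with the following property. Let the PTN be planar, and let all $W_d$ be shortest paths. Let $\pi$ be a distance tariff whose attracted passengers have mean trip length $\bar l\ge\rho(\delta)\,l_{\max}$. For either way of counting, one can compute in expected polynomial time a zone tariff $\pi'$ with connected zones and a non-decreasing price function such that*
$$\mathsf{rev}(\pi')\ge(1-\delta)\,\mathsf{rev}(\pi)\quad\text{and}\quad\mathsf{pass}(\pi')\ge(1-\delta)\,\mathsf{pass}(\pi).$$

**Proof.** Put $\eta:=\delta/8$, $\varepsilon:=\delta^2/256$, $\rho(\delta):=\beta(\varepsilon)/\varepsilon^2$ and $\Delta:=\varepsilon\bar l/\beta(\varepsilon)$. Then $\Delta\ge l_{\max}/\varepsilon$. Sample zones by Lemma 15, and set
$$P(k):=f+p\cdot\frac{(\Delta(k-1)-\eta\bar l\,)^+}{1+\eta}.$$
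Call an OD pair $d$ *good* if $|\Delta(\sigma(W_d)-1)-l_d|\le\eta(l_d+\bar l)$, and *bad* otherwise. A good pair satisfies
$$\pi_d-2\eta p\,(l_d+\bar l)\le\pi'_d\le\pi_d .$$
It therefore keeps all its passengers. Summed over the passengers attracted by $\pi$, these discounts amount to at most $4\eta p\,\bar l\,\mathsf{pass}(\pi)\le\frac\delta2\mathsf{rev}(\pi)$.

By Lemma 15, the expected error of $d$ is at most $4\varepsilon(l_d+\bar l)$. So $d$ is bad with probability at most $4\varepsilon/\eta=\delta/8$. By Markov's inequality, the bad pairs account for more than $\frac\delta2\mathsf{pass}(\pi)$ of the passengers of $\pi$ with probability at most $1/4$. The same holds for the revenue of $\pi$. With probability at least $1/2$, neither happens, and both claimed inequalities hold. We evaluate $\pi'$ and repeat until they do. ◀

The unit $\Delta$ in this proof is a fixed fraction of the mean trip length. The expected number of zones on a trip of mean length is thus bounded in terms of $\delta$ alone, however many stations the trip passes.

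▶ **Corollary 18.** *Let the PTN be planar, and let all $W_d$ be shortest paths with $l_d\ge\rho(\delta)\,l_{\max}$. In expected polynomial time, one can compute zone tariffs with connected zones that attain every point of the Pareto front of distance tariffs up to a factor $1-\delta$ in both objectives.*

**Proof.** The front has polynomially many points, and these can be computed together with corresponding tariffs in polynomial time [20, Corollary 12 and Theorem 13]. Apply Theorem 17 to each of these tariffs. ◀

The proofs in this section use planarity only through Theorem 12. With the larger value of $\beta$, they also apply to the networks of Corollary 13.

▶ **Remark 19.** Suppose that zones without stations are allowed. Replace each $b_e$ by the least $b$-weight of a path between the ends of $e$, which preserves (i)–(iii). Then insert $b_e-1$ empty zones on every edge with $b_e\ge2$. Multiple counting gives $\sigma(W)=1+b(W)$ for all paths. With $P(k)=f+p\Delta(k-1)$, no choice of route undercuts the distance fare of a shortest path by more than $p\beta\Delta$. The expected fare of every path $W$ is at most $f+(1+\varepsilon)p\,l(W)$. Here no assumption on the edge lengths is needed.

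## 6 General Networks

Without empty zones, some condition on the edge lengths is needed even for trees. Consider a star with edge lengths $2^j$ for $j\in[J]$. Let $2^{J-j}$ people with willingness to pay $2^j$ travel along the $j$-th edge. The distance tariff with $f=0$ and $p=1$ earns $J2^J$. A zone tariff charges at most two different prices, and each earns at most $2^{J+1}$.

Without planarity, long trips do not help.

▶ **Theorem 20.** *For all $\rho,J\in\mathbb N_{\ge1}$ there is an instance in which all $W_d$ are shortest paths with $l_d\ge\rho\,l_{\max}$ and the following holds. Some distance tariff attracts all passengers and earns at least $J/3$ times the revenue of every zone tariff in the sense of Definition 3.*

**Proof.** Put $q:=\rho2^J$ and $s:=(2^J+1)q$. For all large $n$, the deletion argument of Erdős [10] gives a graph with $n$ nodes, at least $n^{1+1/s}$ edges and no cycle with fewer than $s$ edges. By adding bridges, we may assume that it is connected.

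A graph with $n$ nodes and at least $qn$ edges has a subgraph of minimum degree at least $q$, and hence a path with $q$ edges. We can therefore greedily choose at least $n^{1+1/s}/q-n$ edge-disjoint paths with $q$ edges each. These are the paths $W_d$, and each has one potential passenger.

Choose independent values $l_d\in\{2,4,\dots,2^J\}$ with $\Pr[l_d\ge2^j]=2^{1-j}$ for $j\in[J]$. Then $\mathbb E[l_d]=J+1$. Give the edges of $W_d$ length $l_d/q$ and all other edges length $2^J/q$. The willingness to pay of $d$ is $l_d$.

We have $l_{\max}\le1/\rho$ and $l_d\ge2$. Any other path between the ends of $W_d$ has at least $s-q=2^Jq$ edges, each of length at least $2/q$. So $W_d$ is the unique shortest path. The distance tariff with $f=0$ and $p=1$ attracts everyone and earns $\sum_dl_d$.

For zone tariffs, it suffices to consider prices in $\{2,4,\dots,2^J\}$. A price below $2^J$ can be raised to the next such value without losing passengers, and a price above $2^J$ earns nothing. This leaves at most $2n^nJ^{q+1}$ zone tariffs for the two ways of counting. Their fares do not depend on the lengths, so each earns an expected revenue of $2$ per OD pair.

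By Hoeffding's inequality, a fixed one of these tariffs earns more than $3|D|$ with probability at most $\exp(-2|D|/4^J)$. The same bound holds for the event $\sum_dl_d<J|D|$. Since $|D|/(n\log n)\to\infty$, for large $n$ there is a choice of lengths for which none of these events occurs. ◀

## 7 Discussion and Outlook

We have compared zone tariffs with network distance tariffs in the revenue-passenger model. For trips that are shortest paths and long compared with the edges, zone tariffs lose an arbitrarily small share of both objectives in planar networks. In general networks they can lose almost all the revenue.

The benchmark in our guarantees is the Pareto front of distance tariffs. The best zone tariffs may be better still, and we do not approximate their front. The guarantees are also asymptotic. The constants in the proofs are far too large to prescribe zones for an existing network, and the total number of zones is not restricted.

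Three questions remain. The first is the correct growth of $\beta(\varepsilon)$. The second is whether the upper bound on the number of zones can hold for all shortest paths simultaneously, rather than in expectation. This would keep every passenger, and it is closely related to the scattering partitions of Filtser [11]. The third is whether Theorem 12 extends to every class of networks that excludes a fixed minor.
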